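# SMOOTH MONOTONE REGRESSION WITH ERRORS OF FINITE VARIANCE: SHARP TAIL CONDITIONS

Claude

*Autonomous unpublished manuscript*

A smooth increasing regression function can be estimated by kernel smoothing followed by isotonisation ($m_{SI}$), or in the opposite order ($m_{IS}$). Mammen (1991) compared the two by a higher order expansion for errors with an exponential moment. We give an expansion, including the actual mean squared errors, for all i.i.d. errors of finite variance. We work with an equidistant design, an interior point of positive slope and a piecewise smooth continuous kernel. For bandwidths of order $n^{-1/5}$, Mammen's risk formulas hold if and only if $t^{22/9}P(|\varepsilon|>t)\to0$. His normal limit for $m_{IS}-m_{SI}$ holds if and only if $t^{36/17}P(|\varepsilon|>t)\to0$. For regularly varying tails with exponent between $2$ and $22/9$, the dependence of the ranking on the kernel disappears: $m_{IS}$ eventually has the smaller risk for each such kernel.

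*Key words and phrases.* Isotonic regression, kernel estimator, heavy tails, second order risk.

## 0. Introduction

The estimators $m_{SI}$ and $m_{IS}$ go back to Friedman and Tibshirani (1984) and Mukerjee (1988). Mammen (1991) compared them at a point of positive slope, with a bandwidth of order $n^{-1/5}$ and errors having an exponential moment. His Theorem 3 shows that isotonising first adds a bias, shrinks the noise of the kernel estimator $m_S$ and adds a new normal term of order $n^{-8/15}$. From the terms of this stochastic expansion he computed asymptotic mean squared errors. They differ at order $n^{-16/15}$, and the sign of the difference depends on the kernel.

Later work has relaxed the moment condition for other statements. Durot and Lopuhaä (2014) prove first order equivalence of $m_{IS}$ and $m_S$ under three moments. Limit theorems for integrals of the gap between a cumulative process and its convex minorant are given by Durot and Tocquet (2003) and by Lopuhaä and Musta (2018), the latter under a strong approximation corresponding to more than six moments. For smooth isotonic estimators see also Lopuhaä and Musta (2019) and Groeneboom and Jongbloed (2023). The isotonic estimator itself attains its usual rates under finite variance [Zhang (2002); see also Han and Wellner (2018)]. We know of no higher order comparison under such an assumption.

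We will show that finite variance suffices, provided explicit terms are added for single large errors (Theorems 1 and 2). For bandwidths of order $n^{-1/5}$ these terms are negligible in the risk exactly when $t^{22/9}P(|\varepsilon|>t)\to0$. If the tail is regularly varying with exponent in $(2,22/9)$, they dominate and always favour $m_{IS}$ (Theorem 3). The normal limit of $m_{IS}-m_{SI}$ has a different threshold, $36/17$. For regularly varying tails below it the limit is stable (Theorem 4). The results are proved for all bandwidths $bn^{-\gamma}$ with $1/5\le\gamma<1/3$, with thresholds depending on $\gamma$.

Like Mammen, we work with the gap above the convex minorant, and we localise it in the manner of the papers just cited. In place of strong approximation we use a covariance identity of Chatterjee (2008). It expresses the variance removed by isotonisation as the mean of a nonnegative quantity.

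## 1. Assumptions

We observe $Y_i=m(x_i)+\varepsilon_i$ at $x_i=i/n$, $|i|\le n$, and estimate $m(0)$. We assume the following.

(1.1) The $\varepsilon_i$ are independent copies of a variable $\varepsilon$ with mean $0$ and variance $\sigma^2\in(0,\infty)$, whose law does not depend on $n$.

(1.2) $m$ is nondecreasing and twice continuously differentiable on $[-1,1]$, and $a=m'(0)>0$.

(1.3) $K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$, and $K'$ has bounded variation.

(1.4) The bandwidth is $h=bn^{-\gamma}$, where $b>0$ and $1/5\le\gamma<1/3$.

After rescaling, every kernel in Mammen's Theorem 3 satisfies (1.3). We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbf R)$, and $\mu_2=\int x^2K(x)\,dx$.

## 2. Construction of the estimates

Let $(Y_i^*)$ be the isotonic least squares fit to $(Y_i)$. For a function $f$ on an interval, let $\Pi f$ be the derivative of the greatest convex minorant of a primitive of $f$. The estimates are

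$$m_S(x)=\frac1{nh}\sum_iK\Big(\frac{x-x_i}h\Big)Y_i,\qquad m_{IS}(x)=\frac1{nh}\sum_iK\Big(\frac{x-x_i}h\Big)Y_i^*,$$

and $m_{SI}=\Pi m_S$ on $[-1,1]$. Put $\mathrm{MSE}(m_*)=E(m_*(0)-m(0))^2$.

We will also isotonise sequences $(y_j)$ on other intervals of integers, including $\mathbf Z$. Let $D_k$ be the height of the partial sum process above its greatest convex minorant at $k$. Then $y_k^*=y_k-D_k+D_{k-1}$ and

$$D_k=\max_{u\le k\le u',\ u<u'}\Big\{\sum_{u<j\le k}y_j-\frac{k-u}{u'-u}\sum_{u<j\le u'}y_j\Big\}.\tag{2.1}$$

We call the expression in braces the *chord functional*. A *level set* is a maximal interval $(u,u']$ on which $y^*$ is constant. The following facts and their analogues for $\Pi$ are standard [Barlow, Bartholomew, Bremner and Brunk (1972)].

- The maximum in (2.1) is attained at the level set containing $k$, and $D$ vanishes at its ends.
- The fit on a level set is unchanged if the index set is reduced to an interval containing that level set.
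- The fit satisfies the min–max formula

$$y_k^*=\min_{l\ge k}\max_{j\le k}\frac{y_j+\dots+y_l}{l-j+1}.\tag{2.2}$$

In particular, isotonisation preserves order and is a contraction in the supremum norm.

## 3. Results

Two kinds of terms occur. The first comes from the bulk of the errors. Let $W$ be a two-sided Brownian motion. Let $I(W)$ be the maximal interval around $0$ on which the greatest convex minorant of $W(s)+s^2/2$ is linear. Denote its length by $L(W)$ and its midpoint by $\zeta(W)$. With an independent copy $W'$, put $W_\kappa=\kappa W+(1-\kappa^2)^{1/2}W'$ and

$$c_1=\int_0^1E\,\zeta(W)\zeta(W_\kappa)\,d\kappa,\qquad c_2=\tfrac1{12}EL(W)^2,\qquad v_n=\sigma^{10/3}a^{-4/3}\|K'\|^2n^{-5/3}h^{-3}.$$

Lemma 3 below shows that $0<c_1\le c_2/2<\infty$.

The second kind comes from single large errors. Let $\Theta$ have density $2(1-x)$ on $[0,1]$. For $t>0$, let $K_t^{IS}$ be the convolution of $K$ with the law of $\sqrt{2t}\,\Theta$, and let

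$$K_t^{SI}=t^{-1}\{\Pi(\mathrm{id}+tK)-\mathrm{id}\},$$

where $\mathrm{id}(x)=x$ on $\mathbf R$. Both equal $K$ for $t=0$ by convention. These are the shapes which the two estimators give to one outlier of size $tanh^2$, that is, $t\cdot a\cdot nh^2$, added to a straight line. With $T=|\varepsilon|/(anh^2)$ define

$$A_n=\frac{E[\varepsilon^2\langle K,K-K_T^{IS}\rangle]}{nh},\qquad B_n=\frac{E[\varepsilon^2\|K-K_T^{IS}\|^2]}{nh},$$

$$\Gamma_n^*=\frac{E[\varepsilon^2(\|K\|^2-\|K_T^*\|^2)]}{nh}\quad(*=IS,SI),\qquad r_n=\frac1{nh}E\Big[\varepsilon^2\min\Big(1,\frac{|\varepsilon|}{nh^2}\Big)\Big].$$

The quantities $A_n$, $B_n$ and $\Gamma_n^*$ are nonnegative and $O(r_n)$.

**THEOREM 1.** *Assume* (1.1)–(1.4). *Put $\beta_n=Em_S(0)-m(0)$ and $U_{1,n}=m_S(0)-Em_S(0)$. With probability tending to one, $m_{SI}(0)=m(0)+\beta_n+U_{1,n}$. Moreover,*

$$m_{IS}(0)=m(0)+\beta_n+\delta_n+(1-e_n)U_{1,n}+U_{2,n},$$

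*where $EU_{2,n}=EU_{1,n}U_{2,n}=0$, the numbers $\delta_n$ and $e_n$ are nonrandom, and*

$$\delta_n=c_2\sigma^{4/3}a^{-4/3}m''(0)n^{-2/3}+o(n^{-2/3}),\tag{3.1}$$

$$e_n\operatorname{var}U_{1,n}=c_2v_n+A_n+o(v_n+r_n),\tag{3.2}$$

$$\operatorname{var}U_{2,n}=c_1v_n+B_n+o(v_n+r_n).\tag{3.3}$$

The two thresholds are

$$p_1=\frac{8-18\gamma}{3-6\gamma},\qquad p_0=\frac{9(1-\gamma)}{4-3\gamma}.$$

Both lie in $(2,3)$. For $\gamma=1/5$ they are $p_1=22/9$ and $p_0=36/17$.

**THEOREM 2.** *Assume* (1.1)–(1.4), *and put*

$$\ell_n=(c_1-2c_2)v_n+c_2\sigma^{4/3}a^{-4/3}m''(0)^2\mu_2h^2n^{-2/3}.$$

*Then*

$$\mathrm{MSE}(m_{IS})=\mathrm{MSE}(m_S)+\ell_n-\Gamma_n^{IS}+o(v_n+r_n),\tag{3.4}$$

$$\mathrm{MSE}(m_{SI})=\mathrm{MSE}(m_S)-\Gamma_n^{SI}+o(v_n+r_n).\tag{3.5}$$

*The following statements are equivalent:*

(i) $t^{p_1}P(|\varepsilon|>t)\to0$ *as* $t\to\infty$;

(ii) $\mathrm{MSE}(m_{IS})=\mathrm{MSE}(m_S)+\ell_n+o(v_n)$;

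(iii) $\mathrm{MSE}(m_{SI})=\mathrm{MSE}(m_S)+o(v_n)$.

When (i) fails, both estimators gain from large errors. For regularly varying tails the next theorem shows which one gains more.

**THEOREM 3.** *Assume* (1.1)–(1.4), *and let $P(|\varepsilon|>t)$ be regularly varying with index $-p$, where $2<p<p_1$. Then*

$$\mathrm{MSE}(m_{SI})-\mathrm{MSE}(m_{IS})\sim C(K,p)\,a^2nh^3P(|\varepsilon|>anh^2),$$

*where*

$$C(K,p)=p\int_0^\infty\big(\|K_t^{SI}\|^2-\|K_t^{IS}\|^2\big)t^{1-p}\,dt.$$

*This constant is strictly positive for every kernel satisfying* (1.3).

**THEOREM 4.** *Assume* (1.1)–(1.4).

(a) *If $t^{p_0}P(|\varepsilon|>t)\to0$, then $\big(\sqrt{nh}\,U_{1,n},\ v_n^{-1/2}(m_{IS}(0)-m_{SI}(0))\big)$ converges in law to a pair of independent centred normal variables with variances $\sigma^2\|K\|^2$ and $c_1$.*

(b) *Otherwise $v_n^{-1/2}(m_{IS}(0)-m_{SI}(0))$ does not converge to a normal law.*

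(c) *Let $P(|\varepsilon|>t)$ be regularly varying with index $-p$, where $2<p<p_0$. Choose $z_n$ with $nhP(|\varepsilon|>z_n)\to1$, and put $s_n=\frac13(2n/a)^{1/2}z_n^{3/2}(nh)^{-2}$. Then $(m_{IS}(0)-m_{SI}(0))/s_n$ converges to the symmetric stable law of index $2p/3$ with characteristic function*

$$u\mapsto\exp\Big\{-\int_{-1}^1\int_0^\infty\big(1-\cos(uK'(x)y^{3/2})\big)p\,y^{-p-1}\,dy\,dx\Big\}.$$

## 4. Interpretation of the results

**REMARK 1.** Let $\gamma=1/5$ and assume (i). Then $r_n=o(v_n)$, and (3.1)–(3.3) take the form found by Mammen, with $c_2$ playing the role of both his second and his third constant. Statements (ii) and (iii) are the risk formulas of his Remark 1. Here they hold for the actual moments of the estimators, which an expansion with a remainder in probability does not determine.

**REMARK 2.** Our decomposition of $m_{IS}(0)$ has no remainder, but its random terms are uncorrelated rather than independent. Under the condition of Theorem 4(a) they are asymptotically independent. We do not determine the weakest condition for Mammen's version with exactly independent terms. We also do not treat discontinuous kernels, the subject of his Theorem 4.

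**REMARK 3.** The thresholds correspond to two sizes of outlier. Isotonisation spreads a large error $z$ over about $(n|z|)^{1/2}$ design points. This changes $m_{IS}(0)-m_S(0)$ by about $n^{1/2}|z|^{3/2}(nh)^{-2}$, which for $\gamma=1/5$ reaches $n^{-8/15}$ when $|z|\approx n^{17/45}$. The limit law is affected if such errors occur among the $n^{4/5}$ observations in the window. The risk is also affected by much rarer errors of size $nh^2$, which are spread over the whole window.

**REMARK 4.** If $\gamma>1/5$ and (i) holds, the second term of $\ell_n$ is $o(v_n)$. Since $c_1<2c_2$, undersmoothing then favours $m_{IS}$ for every kernel satisfying (1.3).

## 5. Some examples

Let $m''(0)\ne0$, and use the bandwidth which asymptotically minimises $\mathrm{MSE}(m_S)$. Thus $\gamma=1/5$ and $b^5=\sigma^2\|K\|^2/(m''(0)\mu_2)^2$. Then

$$\ell_n=\Big\{c_1+c_2\Big(\frac{\|K\|^2}{\mu_2\|K'\|^2}-2\Big)\Big\}v_n.$$

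The ratio in parentheses is $2$ for the triangle and Epanechnikov kernels and $7/3$ for the quartic kernel. Hence $\ell_n\ge c_1v_n>0$ for all three. For these kernels and Student errors with $\nu$ degrees of freedom, the theorems give the following table.

| | $2<\nu<36/17$ | $36/17<\nu<22/9$ | $\nu>22/9$ |
|---|---|---|---|
| Order of $m_{IS}(0)-m_{SI}(0)$ | $n^{6/(5\nu)-11/10}$ | $n^{-8/15}$ | $n^{-8/15}$ |
| Limit law | stable | normal | normal |
| Smaller risk | $m_{IS}$ | $m_{IS}$ | $m_{SI}$ |
| Order of the risk difference | $n^{(2-3\nu)/5}$ | $n^{(2-3\nu)/5}$ | $n^{-16/15}$ |

In the middle column the normal limit is the same as for light tails, but the ranking of the estimators is reversed.

## 6. Proof of the theorems

Throughout, $n$ is large. The relation $\lesssim$ means inequality up to a constant, and $E[X;A]=EX1_A$. Put

$$N=n^{2/3},\quad M=nh,\quad H=M/N,\quad\lambda=\log n,\quad\Lambda=\lfloor\lambda M\rfloor,\quad\tau=Mr_n,\quad\eta_n=v_n+r_n.$$

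Then $H$ grows as a power of $n$, and $\tau\to0$. We will use

$$hH\lesssim n^{-1/15},\qquad nh^2=n^{1/3}H^2,\qquad Mh^2=H^3,\qquad v_n\asymp H^{-2}/M.$$

Let $w_j=K(j/M)/M$ and $d_k=w_{k+1}-w_k$. Thus $|d_k|\lesssim M^{-2}$, and $d_k=0$ for $|k|>M+1$. Write $U_1=U_{1,n}=\sum w_j\varepsilon_j$, $F=m_{IS}(0)$ and $\Phi=m_{SI}(0)$. Summation by parts gives

$$\Delta:=F-m_S(0)=\sum_kd_kD_k.$$

The *linear model* is $Y_j^0=m(0)+aj/n+\varepsilon_j$, $j\in\mathbf Z$. Its counterparts of $F,D,\Delta$ are denoted by $F^0,D^0,\Delta^0$. The sequence $(D_k^0)$ is stationary.

We will use the following form of Lemma 2.3 of Chatterjee (2008). Let $X=(X_i)$ be a finite or countable family of independent variables, and let $\kappa$ be uniform on $(0,1)$. Obtain $\tilde X$ by keeping each coordinate of $X$ with probability $\kappa$ and resampling it otherwise. Let $\nabla_iG$ be the difference of the values of $G$ when coordinate $i$ is set to $z$ and to $z'$, two further independent copies of $X_i$. For square integrable $G$ and $G'$,

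$$\operatorname{cov}(G,G')=\tfrac12\sum_iE\big[\nabla_iG(X)\nabla_iG'(\tilde X)\big].\tag{6.1}$$

Indeed, given $\kappa$, the $i$th term with its factor $\frac12$ equals $\sum_{S\ni i}\kappa^{|S|-1}EG_SG_S'$ in the Hoeffding decomposition. The Efron–Stein inequality $\operatorname{var}G\le\frac12\sum E(\nabla_iG)^2$ follows.

Let $Z_i(r)$ be the maximum of $|\sum_{j\in J}\varepsilon_j|$ over intervals $J\subset[i-r,i+r]$. For a sufficiently small constant $\theta>0$ put

$$R_i=\sup\big(\{N\}\cup\{r\ge N:Z_i(r)>\theta r^2/n\}\big).$$

A superscript $B$ means that the errors with indices in $B$ have been replaced by $0$. We omit the subscript $i=0$.

**LEMMA 1.** *Let $r\ge1$, $x>0$, $q\in\mathbf N$, $k\in\{2,3\}$ and $\rho=(n|\varepsilon|)^{1/2}$. Let $\varphi$ be continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(2x)\le8\varphi(x)$. Then, for any fixed $\theta>0$,*

$$P\Big(Z(r)>x,\ \max_{|j|\le r}|\varepsilon_j|\le\frac x{4q}\Big)\le C_q(r/x^2)^q,\tag{6.2}$$

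$$E[Z(r)^k;Z(r)>x]\lesssim r^2x^{k-4}+rE[|\varepsilon|^k;|\varepsilon|>x/8],\tag{6.3}$$

$$E\varphi(Z(r))\lesssim\varphi(\sqrt r)+rE\varphi(|\varepsilon|),\tag{6.4}$$

$$P(R>r)\lesssim(N/r)^6+E[\rho;\rho>cr]\quad(r\ge N),\qquad ER^3\lesssim N^3.\tag{6.5}$$

*The bounds also hold for $Z^B$ and $R^B$. Their constants depend on the error law only through an upper bound for its variance.*

PROOF. Inequality (6.2) is of the type of Fuk and Nagaev (1971). On its event, the walk started at $-r$ must make $q$ successive displacements exceeding $x/(4q)$. By Kolmogorov's inequality, each has conditional probability at most $C_qr/x^2$.

Taking $q=2$ gives $P(Z(r)>x)\lesssim r^2x^{-4}+rP(|\varepsilon|>x/8)$. Integration yields (6.3) and (6.4). If $R>r$, then $Z(2^{l+1}r)>\theta4^lr^2/n$ for some $l\ge0$. Summing over $l$ gives the first part of (6.5). The second follows because $E\rho^4=\sigma^2N^3$. □

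The next lemma applies to $Y$ and $Y^0$ on any interval of indices. For $Y$ it concerns only level sets meeting $[-\Lambda,\Lambda]$.

**LEMMA 2.** *Let $B$ be an interval, possibly empty, on which the errors take arbitrary values whose sums over subintervals are at most $Z_B$ in absolute value. There is a constant $C_1$ such that, if*

$$s\ge R_i^B+(C_1nZ_B)^{1/2},$$

*every level set meeting $[i-3s,i+3s]$ has at most $s$ points.*

*Suppose also that $B\subset[i-s,i+s]$, and replace the errors in $B$ by others with the same bound. Then every $D_k$ changes by at most $4Z_B$. It does not change if $|k-i|>2s$ (and $|k|\le\Lambda$, in the case of $Y$).*

PROOF. Let $J=(u,u']$ be a level set with $L\ge2$ points, and let $\mu_j$ be the means of the observations. The first $\lfloor L/2\rfloor$ observations in $J$ have at least the sum of the last $\lfloor L/2\rfloor$. Hence

$$\sum_{u<k<u'}\min(k-u,u'-k)(\mu_{k+1}-\mu_k)\le2\max_{J'\subset J}\Big|\sum_{j\in J'}\varepsilon_j\Big|,$$

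where $J'$ ranges over intervals. All the increments are nonnegative. Since $m'\ge a/2$ near $0$, a fixed fraction of them are at least $a/(2n)$. Thus $L^2/n\le C_0\max_{J'}|\sum_{J'}\varepsilon_j|$.

If $J$ meets $[i-3s,i+3s]$ and $L>s$, then $J\subset[i-4L,i+4L]$. It follows that $L^2/n\le C_0(16\theta L^2/n+Z_B)$. This is impossible when $\theta\le1/(32C_0)$ and $C_1=2C_0$.

The bound $4Z_B$ follows from (2.1). If $|k-i|>2s$, the level set containing $k$ avoids $B$ in both samples. Each sample's maximising chord therefore has the same value in the other sample, and $D_k$ is unchanged. □

Put $N_*=(\sigma n/a)^{2/3}$.

**LEMMA 3.** *Let $(u,u']$ be the level set containing $k=k_n$, where $|k|\le M+1$, for $Y$ or $Y^0$. Then $(u-k,u'-k)/N_*$ converges in law to the endpoints of $I(W)$, with bounded third moments. This remains true if $\varepsilon_k$ is replaced by a bounded number. For two samples coupled as in* (6.1), *the joint limit given $\kappa$ is $(I(W),I(W_\kappa))$.*

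*Given $L(W)$, the point $0$ is uniformly located in $I(W)$. Finally, $0<c_1\le c_2/2<\infty$.*

PROOF. Centre the partial sums at $k$, remove their linear part, and scale time by $N_*$ and height by $\sigma\sqrt{N_*}$. By Donsker's theorem they converge locally uniformly to $W(s)+s^2/2$. For the coupled samples they converge jointly.

The limiting chord functional at $0$ is continuous on $\{u\le0\le u'\}$ and vanishes on the boundary. Its maximum is positive, because the path takes negative values on both sides of $0$. On the open quadrant it is a continuous Gaussian process whose increments between distinct points have positive variance. Such a process almost surely has at most one maximiser [Kim and Pollard (1990), Lemma 2.6]. Lemmas 1 and 2 bound the third moments of the discrete maximisers. The asserted convergence follows by the argmax theorem.

The partition into level sets of $Y^0$ is stationary, which gives the uniform location. Consequently $E\zeta=0$ and $E\zeta^2=EL^2/12=c_2$. If $\zeta_l$ are the Wiener chaos components of $\zeta$, then $E\zeta(W)\zeta(W_\kappa)=\sum_{l\ge1}\kappa^lE\zeta_l^2$. Therefore $c_1=\sum_{l\ge1}E\zeta_l^2/(l+1)\in(0,c_2/2]$. □

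We next describe the response to a single error in the linear model. Give $\varepsilon_i$ two different values $z,z'$. Let $q(j)$ be the resulting difference of the fits at $i+j$, divided by $z-z'$. By (2.2), $q\ge0$. By Lemma 2, $\sum q(j)=1$, and $q$ is supported on

$$|j|\lesssim R_i^{\{i\}}+(n|z|+n|z'|)^{1/2}.\tag{6.6}$$

Let $\xi$ be drawn from $q$. For the second sample in (6.1), draw $\tilde\xi$ from the corresponding $\tilde q$, conditionally independently of $\xi$. Similarly, let $\Xi$ and $\tilde\Xi$ be conditionally independent and uniform on $I(W)$ and $I(W_\kappa)$. By Lemma 3,

$$E\Xi^2=E\tilde\Xi^2=2c_2,\qquad E\Xi\tilde\Xi=c_1.$$

**LEMMA 4.** (a) *For fixed $z\ne z'$, $(\xi,\tilde\xi)/N_*$ converges in law to $(\Xi,\tilde\Xi)$.*

(b) *Suppose that $|z|/n^{1/3}\to\infty$, $z'/z\to0$, and the other errors satisfy*

$$\sup_r\{Z_i^{\{i\}}(r)-\vartheta r^2/n\}=o(|z|)\quad\text{for every }\vartheta>0.\tag{6.7}$$

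*Given these errors, $\operatorname{sign}(z)\,\xi/(2n|z|/a)^{1/2}$ is bounded and converges in law to $\Theta$. For errors satisfying* (1.1), *the supremum in* (6.7) *is $O_P(n^{1/3})$.*

PROOF. (a) The fit is a continuous piecewise linear function of $\varepsilon_i$. Its derivative is the uniform probability vector on the level set containing $i$. Thus $q$ is the average of these vectors over $\varepsilon_i$ between $z'$ and $z$. Apply Lemma 3.

(b) By reflection, assume $z>0$. Scale time by $(2nz/a)^{1/2}$ and height by $z$, and remove the linear part. For every $\vartheta>0$, the two partial sum processes eventually differ by at most $\vartheta(1+s^2)$ from $s^2+1(s\ge0)$ and $s^2$ at the grid points. The difference of their minorants therefore converges to the function which is $0$ for $s<0$, $2s-s^2$ on $[0,1]$, and $1$ for $s>1$. This is the distribution function of $\Theta$. Boundedness follows from (6.6) and (6.7). The last assertion follows from (6.5) with $\theta=\vartheta$. □

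**LEMMA 5.** *Formula* (3.1) *holds for $\delta_n=E\Delta$. Moreover, $E|\Delta-\Delta^0|=O(n^{-2/3})=o(\sqrt{v_n})$.*

PROOF. The chord functionals of $Y$ and $Y^0$ differ by

$$-(\bar a-a)\frac{(k-u)(u'-k)}{2n},\tag{6.8}$$

where $\bar a$ is a weighted mean of $m'$ over $[x_{u+1},x_{u'}]$. By (2.1), $D_k-D_k^0$ is at most (6.8) evaluated at the level set of $Y$, and at least (6.8) evaluated at the level set of $Y^0$.

For $|k|\le M+1$, both level sets have at most $R_k$ points. Replacing $\bar a$ by $m'(x_k)$ therefore costs $O(R_k^3/n^2)$. If the level set of $Y^0$ leaves $[-n,n]$, then $R_k\ge n/2$ and $D_k^0\lesssim R_k^2/n\lesssim R_k^3/n^2$. Thus the lower bound holds in that case with the same error.

We have $ER_k^3/n^2=O(1)$. By Lemma 3, $E(k-u)(u'-k)\sim2c_2N_*^2$ for both level sets. Uniformly in $|k|\le M+1$, it follows that

$$E(D_k-D_k^0)=-c_2m''(0)x_kN_*^2/n+o(hN^2/n)+O(1),$$

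and $E|D_k-D_k^0|\lesssim hN^2/n+1$. Now use $E\Delta^0=0$, $\sum d_kx_k\sim-1/n$ and $\sum|d_k|\lesssim1/M=o(n^{-2/3})$. □

Define $F_{\rm loc}$ and $F^0_{\rm loc}$ by isotonising only on $[-\Lambda,\Lambda]$. Define $\Phi_{\rm loc}$ by isotonising $m_S$ only on $[-\Lambda/n,\Lambda/n]$.

**LEMMA 6.** *On an event $\Omega$ with $P(\Omega)\to1$, the variables $F,F^0,\Phi$ equal their local versions. Passing to the local versions changes their mean squared errors by $o(\eta_n)$. It also changes the variances of $F,F^0$, and their covariances with $U_1$, by $o(\eta_n)$.*

PROOF. Take $\Omega=\{R\le\Lambda/4\}$. For $F$ and $F^0$, equality on $\Omega$ follows from Lemma 2.

For $\Phi$, summation by parts gives

$$\Big|\int_x^{x'}(m_S-Em_S)\Big|\lesssim n^{-1}Z\big(n\max(|x|,|x'|)+M\big).$$

If $x\le0\le x'$, we also have $\int_x^{x'}|Em_S-m|\lesssim h(x'-x)$. This includes intervals reaching the boundary, since their length exceeds $1/2$. Suppose that a maximal interval of constancy of $m_{SI}$ contains $0$ and has length $L/n$ with $L\ge\Lambda$. Comparing its two halves as in Lemma 2 gives

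$$(L/n)^2\lesssim hL/n+Z(2L)/n.$$

For small $\theta$ this is impossible on $\Omega$. The primitive of $m_S$ therefore touches its minorant in both $(-\Lambda/n,0)$ and $(0,\Lambda/n)$. Hence $\Phi=\Phi_{\rm loc}$ on $\Omega$.

Let $G$ be any of the six variables, and put $X=\sup_{r\ge\Lambda}Z(r)/r$. In the min–max formula, fix the right endpoint at $\Lambda$ for an upper bound and the left endpoint at $-\Lambda$ for a lower bound. In the continuous case use $\pm\Lambda/n$. This gives $|G-m(0)|\lesssim\Lambda/n+X$.

By (6.5),

$$(\Lambda/n)^2P(\Omega^c)\lesssim(H^{-3}+\tau)/\Lambda\lesssim\eta_n/\lambda.$$

By (6.3), summing over $r=2^l\Lambda$, $l\ge1$,

$$E[X^2;X>\Lambda/n]\lesssim\sum_rr^{-2}E\Big[Z(r)^2;Z(r)>\frac{r\Lambda}{2n}\Big]\lesssim\frac{n^2}{\Lambda^4}+\frac\tau\Lambda\lesssim\frac{\eta_n}\lambda.$$

Thus $E[(G-m(0))^2;\Omega^c]\lesssim\eta_n/\lambda$, which proves the claim on mean squared errors.

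By the Cauchy–Schwarz inequality, the means change by $o(\eta_n/h)$. Since $EF$ and $EF^0$ are $m(0)+O(h)$ and $\eta_n\lesssim h^2$, the claim on variances follows. Finally, $|U_1|\lesssim Z(M)/M$, so (6.3) gives

$$E[U_1^2;\Omega^c]\le h^2P(\Omega^c)+E[U_1^2;|U_1|>h]\lesssim\eta_n.$$

Another application of the Cauchy–Schwarz inequality treats the covariances. □

**LEMMA 7.** *We have $\operatorname{var}F=\operatorname{var}F^0+o(\eta_n)$ and $\operatorname{cov}(F,U_1)=\operatorname{cov}(F^0,U_1)+o(\eta_n)$.*

PROOF. Put $G=F_{\rm loc}-F_{\rm loc}^0$. By Lemma 6 it suffices to show that $\operatorname{cov}(G,G')=o(\eta_n)$ for $G'=F_{\rm loc},F_{\rm loc}^0,U_1$.

Split $[-\Lambda,\Lambda]$ into $O(\lambda H)$ blocks of at most $N$ points, and use the blocks as coordinates in (6.1). For a block $B$, choose $i\in B$. Let $Z_B$ be the largest absolute interval sum in its two versions. This variable is independent of $R_i^B$. Put $s=R_i^B+(C_1nZ_B)^{1/2}$.

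Lemma 2 gives $|\nabla_BG'|\lesssim Z_B/M$. Up to a constant, $G=\sum d_k(D_k-D_k^0)$, with the local gaps. Only terms with $|k-i|\le2s$ change. For these, (6.8) gives $|D_k-D_k^0|\lesssim\lambda hs^2/n$ in both versions. Hence

$$|\nabla_BG|\lesssim\frac{\lambda hs^2}{nM}\min(1,s/M).$$

By (6.4), (6.5) and independence,

$$\frac1nE[Z_Bs^2\min(1,s/M)]\lesssim\frac{EZ_B\,E(R_i^B)^3}{nM}+E\Big[Z_B^2\min\Big(1,\frac{\sqrt{nZ_B}}M\Big)\Big]\lesssim N(H^{-1}+\sqrt\tau).$$

The last step uses $E[\varepsilon^2\min(1,\rho/M)]\le\sigma\sqrt\tau$. Summing over the blocks gives

$$|\operatorname{cov}(G,G')|\lesssim\lambda^2h(H^{-1}+\sqrt\tau)/M\lesssim\lambda^2hH\,\eta_n=o(\eta_n).\qquad□$$

Define $\omega(u)=\frac12\|K(\cdot+u)-K\|^2$. This function is even and continuous. It satisfies $\omega(u)\asymp\min(1,u^2)$, equals $\|K\|^2$ for $|u|\ge2$, and is asymptotic to $\frac12\|K'\|^2u^2$ at $0$. If $V,V'$ are independent with law $\nu$, then

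$$\langle K,K-K*\nu\rangle=E\omega(V),\qquad\|K\|^2-\|K*\nu\|^2=E\omega(V-V').\tag{6.9}$$

In particular, $A_n\asymp\Gamma_n^{IS}\asymp r_n$ and $B_n=2A_n-\Gamma_n^{IS}$.

**LEMMA 8.** *We have*

$$\operatorname{var}U_1-\operatorname{cov}(F^0,U_1)=c_2v_n+A_n+o(\eta_n),$$

$$\operatorname{var}U_1-\operatorname{var}F^0=(2c_2-c_1)v_n+\Gamma_n^{IS}+o(\eta_n).$$

PROOF. Apply (6.1) with the individual errors as coordinates. We have $\nabla_iF^0=(z-z')\sum_jq(j)w_{i+j}$, and the law of $(z,z',q,\tilde q)$ does not depend on $i$. Consequently

$$\operatorname{var}F^0=\tfrac12E\Big[(z-z')^2\sum_iw_{i+\xi}w_{i+\tilde\xi}\Big].$$

Since $\operatorname{var}U_1=\sigma^2\sum w_i^2$, we obtain the exact identity

$$\operatorname{var}U_1-\operatorname{var}F^0=\tfrac14E\Big[(z-z')^2\sum_i(w_{i+\xi}-w_{i+\tilde\xi})^2\Big].\tag{6.10}$$

The same identity holds for the covariance, with $\tilde\xi$ replaced by $0$.

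The function $(K(\cdot+u)-K)^2$ has total variation $O(\min(1,u^2))$. A Riemann sum therefore gives, uniformly in $k$,

$$\tfrac12\sum_i(w_{i+k}-w_i)^2=M^{-1}\omega(k/M)(1+O(1/M)).$$

It remains to evaluate $\frac12E[(z-z')^2\omega(X/M)]$. Let $\Theta'$ be an independent copy of $\Theta$, and let $(X,X_\infty,V)$ be either $(\xi,\Xi,\Theta)$ or $(\xi-\tilde\xi,\Xi-\tilde\Xi,\Theta-\Theta')$. By (6.5) and (6.6),

$$E[\omega(X/M)\mid z,z']\lesssim\min\big(1,(N^2+n|z|+n|z'|)/M^2\big).\tag{6.11}$$

Fix a large constant $Q$ and distinguish three regions.

*Both $|z|$ and $|z'|$ are at most $Qn^{1/3}$.* For fixed $z,z'$, Lemma 4(a) and the bounded third moments give

$$(M/N_*)^2E[\omega(X/M)\mid z,z']\to\tfrac12\|K'\|^2EX_\infty^2.$$

By (6.11) and dominated convergence, this region contributes $(\frac12EX_\infty^2+o(1))Mv_n$.

*One exceeds $Qn^{1/3}$ and the other is at most $n^{1/3}$.* Suppose $z$ is the larger, and put $t=|z|/(anh^2)$. We claim that the ratio

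$$E[\omega(X/M)\mid z,z']\big/E\omega(\sqrt{2t}\,V)$$

tends to one uniformly as $n,Q\to\infty$. Along any such sequence, Lemma 4(b) shows that $\operatorname{sign}(z)X/(M\sqrt{2t})$ converges in law to $V$. Its third moments are bounded by (6.6). Pass to a subsequence on which $t$ converges in $[0,\infty]$. For the limit $0$, use the quadratic behaviour of $\omega$. For a finite positive limit, use continuity. For the limit $\infty$, use $P(V=0)=0$. This proves the claim.

Also $(z-z')^2=z^2(1+O(1/Q))$. Counting both orders of $z,z'$, this region contributes

$$E[\varepsilon^2\omega(\sqrt{2T}\,V);|\varepsilon|>Qn^{1/3}]$$

times a factor which tends to one as $n,Q\to\infty$. For fixed $Q$, the restriction on $\varepsilon$ can be removed at a cost of order

$$H^{-2}E[\varepsilon^2|\varepsilon|n^{-1/3};|\varepsilon|\le Qn^{1/3}]=o(H^{-2}).$$

*In the remaining region both exceed $n^{1/3}$.* By (6.11), its contribution is $O(\tau P(|\varepsilon|>n^{1/3}))=o(\tau)$.

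Let $n\to\infty$ and then $Q\to\infty$. The lemma follows from (6.9), since $\frac12E\Xi^2=c_2$ and $\frac12E(\Xi-\tilde\Xi)^2=2c_2-c_1$. □

We now turn to $m_{SI}$. The function $tK_t^{SI}$ is the $L_2$ projection of $tK$ onto the closed convex set

$$\mathcal C=\{f\in L_2:\mathrm{id}+f\text{ is nondecreasing}\}.$$

Since $0\in\mathcal C$, we have $\|K_t^{SI}\|\le\|K\|$. Also $K_t^{SI}=K$ when $t\|K'\|_\infty\le1$.

Outside $(-1,1+\sqrt{2t})$, the tangent to $x^2/2+t\int_{-\infty}^xK$ lies below this function. Together with the min–max formula, this shows that $K_t^{SI}$ is a probability density supported on that interval and bounded by $\|K\|_\infty$. Since $tK_t^{SI}$ has slope at least $-1$,

$$\|K_t^{SI}\|^2\le\|K_t^{SI}\|_\infty\le\sqrt{2/t},\qquad\text{total variation of }K_t^{SI}\lesssim(1+\sqrt t)/t.\tag{6.12}$$

**LEMMA 9.** *We have $P(\Phi=m_S(0))\to1$, and* (3.5) *holds.*

PROOF. By Lemma 6 we may work with $\Phi_{\rm loc}$. Call an error *big* if its absolute value exceeds $nh^2/\lambda$. Let $\nu$ count the big errors with $|i|\le2\Lambda$. Then

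$$E\nu\lesssim\lambda^3H^{-3},\qquad E[\varepsilon^2;\varepsilon\text{ big}]\le\lambda\tau.\tag{6.13}$$

Put $Q=(m_S(0)-m(0))^2-(\Phi_{\rm loc}-m(0))^2$.

On $[-\Lambda/n,\Lambda/n]$ we have, almost everywhere and uniformly,

$$m_S'=a+o(1)+O(Z(2\Lambda)/(nh^2)).$$

By (6.2), the probability that $\nu=0$ and $m_S$ is not increasing there is $O((\lambda H^{-3})^q)$ for every $q$. This and (6.13) prove the first assertion. Since $Q$ is bounded by a power of $n$ when $\nu=0$, it also gives $E[Q;\nu=0]=o(\eta_n)$.

For the remaining part, write

$$E[Q;\nu\ge1]=\sum_{|i|\le2\Lambda}E[Q/\nu;\varepsilon_i\text{ big}].$$

Let $\psi_i(z)$ be the value at $0$ of the isotonisation of $ax+(z/M)K((x-x_i)/h)$ on $[-\Lambda/n,\Lambda/n]$. Let $V_i$ be the supremum on that interval of $|m_S(x)-m(0)-ax|$, computed with $\varepsilon_i=0$. It is independent of $\varepsilon_i$, and

$$EV_i^2\lesssim\lambda^4h^4+\Lambda/M^2\lesssim\lambda^4h^2(h^2+H^{-3}).$$

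By contraction in the supremum norm, $|\psi_i(z)|\lesssim|z|/M$ and

$$Q=w_i^2\varepsilon_i^2-\psi_i(\varepsilon_i)^2+O(V_i|\varepsilon_i|/M+V_i^2).$$

When $\varepsilon_i$ is big, $|\varepsilon_i|/M\ge h/\lambda$ and $E(1-1/\nu\mid\varepsilon_i)\le E\nu$. By (6.13), dropping the remainder and the factor $1/\nu$ thus costs at most

$$C\,\frac{\lambda^2\tau}M\,\lambda^3(h+H^{-3/2})=o(\eta_n).$$

We are left with the sum of $w_i^2z^2-\psi_i(z)^2$ over $i$, for big $z$. By symmetry take $z>0$, and put $t=z/(anh^2)$.

If $t\le\lambda^2/32$, the support of $K_t^{SI}$ has length less than $\Lambda/M$. The minorant on the whole line then has contact points on both sides of $0$ within the local interval. Hence $\psi_i(z)=(z/M)K_t^{SI}(-i/M)$. By (6.12),

$$\sum_i\psi_i(z)^2=\frac{z^2}M\big(\|K_t^{SI}\|^2+O(\lambda/M)\big).$$

If $t>\lambda^2/32$, the min–max formula gives $|\psi_i(z)|\lesssim\Lambda/n+z/\Lambda\lesssim z/\Lambda$. Then both $\sum\psi_i(z)^2$ and $(z^2/M)\|K_t^{SI}\|^2$ are $O(z^2/(\lambda M))$. Moreover, $E[\varepsilon^2;T>\lambda^2/32]\le\tau$.

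Finally, $\sum w_i^2=(\|K\|^2+O(1/M))/M$, and errors which are not big contribute nothing to $\Gamma_n^{SI}$. Thus $EQ=\Gamma_n^{SI}+o(\eta_n)$. □

**PROOF OF THEOREM 1.** The assertion on $m_{SI}$ is in Lemma 9, and (3.1) is in Lemma 5. Define $e_n$ by $\operatorname{cov}(F,U_1)=(1-e_n)\operatorname{var}U_1$, and let $U_{2,n}$ be the residual. Lemmas 7 and 8 give (3.2) and

$$\operatorname{var}(F-U_1)=c_1v_n+2A_n-\Gamma_n^{IS}+o(\eta_n).$$

This exceeds $\operatorname{var}U_{2,n}$ by $e_n^2\operatorname{var}U_1\lesssim M\eta_n^2=o(\eta_n)$, which proves (3.3). □

**PROOF OF THEOREM 2.** We have $\beta_n=\frac12m''(0)\mu_2h^2+o(h^2)$, $h^2n^{-2/3}\lesssim v_n$ and $\delta_n^2=o(v_n)$. Thus (3.4) follows from Lemmas 5, 7 and 8. Formula (3.5) is in Lemma 9.

For the equivalences put $s=p_1-2\in(0,1)$ and

$$f(x)=E[\varepsilon^2;|\varepsilon|>x],\qquad J(x)=\int_0^xf(y)\,dy.$$

At $x=nh^2$ we have $\tau=J(x)/x$ and $H^{-2}\asymp x^{-s}$. Consecutive values of $nh^2$ have ratio tending to one. By monotonicity, the estimates below therefore extend from these values to all large $x$.

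Condition (i) implies $J(x)=o(x^{1-s})$ by integration. The converse follows from $x^3P(|\varepsilon|>x)\le J(x)$. Thus (i) is equivalent to $r_n=o(v_n)$, and it implies (ii) and (iii).

If (ii) holds, then $r_n\asymp\Gamma_n^{IS}=o(v_n+r_n)$, which gives (i).

Suppose (iii) holds. By (6.12), $M\Gamma_n^{SI}\gtrsim f(Cnh^2)$ for some $C\ge1$. Hence (3.5) gives

$$J'(x)=o(x^{-s}+J(x)/x).$$

For each $0<\vartheta<1-s$, we eventually have $(x^{-\vartheta}J(x))'\le\vartheta x^{-s-\vartheta}$. Therefore $\limsup x^{s-1}J(x)\le\vartheta/(1-s-\vartheta)$. Letting $\vartheta\to0$ proves (i). □

**PROOF OF THEOREM 3.** Put $g_*(t)=t^2(\|K\|^2-\|K_t^*\|^2)$. These functions are continuous and $O(\min(t^2,t^3))$, and $\Gamma_n^*=a^2nh^3Eg_*(T)$. Regular variation and Karamata's theorem give

$$Eg_*(T)/P(T>1)\to p\int_0^\infty g_*(t)t^{-p-1}\,dt,\qquad r_n\asymp nh^3P(T>1).$$

Since $p<p_1$, we have $v_n=o(r_n)$. By Theorem 2, it remains to prove that $C(K,p)>0$.

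Let $d(t)$ be the squared distance from $tK$ to $\mathcal C$. The derivative formula for the squared distance to a closed convex set gives $d'(t)=2t\langle K,K-K_t^{SI}\rangle$. Hence $g_{SI}=td'-d$. Integration by parts yields

$$\int_0^\infty g_{SI}(t)t^{-p-1}\,dt=(p-1)\int_0^\infty d(t)t^{-p-1}\,dt.\tag{6.14}$$

The boundary terms vanish because $d=0$ near $0$ and $d(t)\le t^2\|K\|^2$.

The function $t$ times the density of $\sqrt{2t}\,\Theta$ has one upward jump and then slope $-1$, so it belongs to $\mathcal C$. The set $\mathcal C$ is invariant under translation and under convolution with $K$. We can therefore bound $d(t)$ by using $t$ times the convolution of $K$ with the law of $\sqrt{2t}(\Theta-\frac14)$. By (6.9),

$$d(t)\le t^2\big\{2E\omega(\sqrt{2t}(\Theta-\tfrac14))-E\omega(\sqrt{2t}(\Theta-\Theta'))\big\},$$

$$g_{IS}(t)=t^2E\omega(\sqrt{2t}(\Theta-\Theta')).$$

Put $s=p-2\in(0,1)$. A change of variables gives

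$$\int_0^\infty\omega(\sqrt{2t}\,y)t^{1-p}\,dt=|y|^{2s}I_K,\qquad I_K=\int_0^\infty\omega(\sqrt{2t})t^{1-p}\,dt\in(0,\infty).$$

The kernel now enters only through a positive factor. From (6.14),

$$C(K,p)\ge pI_K\big\{(2+s)E|\Theta-\Theta'|^{2s}-2(1+s)E|\Theta-\tfrac14|^{2s}\big\}.$$

The density of $|\Theta-\Theta'|$ is $\frac43(2-3x+x^3)$ on $[0,1]$. Direct integration gives

$$E|\Theta-\Theta'|^{2s}=\frac2{(2s+1)(s+1)(s+2)},\qquad E|\Theta-\tfrac14|^{2s}=\frac{9^{1+s}+8s+7}{16^{1+s}(2s+1)(s+1)}.$$

It therefore suffices to show that

$$16^{1+s}>(1+s)(9^{1+s}+8s+7)\qquad(s>0).$$

Both sides are entire functions and equal $16$ at $0$. We compare their derivatives there.

- The first derivatives are $16\log16>44.3$ and $9\log9+24<43.8$.
- The second derivatives are greater than $122$ and less than $100$, respectively.
- For order $k\ge3$, divide by $(\log9)^k$. The left side exceeds $16(1.26)^k\ge16+4.16k$. The right side is $9+9k/\log9<9+4.1k$.

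The inequality follows by summing the Taylor series. □

**PROOF OF THEOREM 4.** By Lemmas 5 and 9, we may replace $m_{IS}(0)-m_{SI}(0)$ by $\Delta^0$. Put $t_n=(nH)^{1/3}$. Then

$$t_n^{p_0}\asymp M,\qquad n^{1/2}t_n^{3/2}M^{-2}\asymp\sqrt{v_n},\qquad n^{1/3}\ll t_n\ll\sqrt M\ll nh^2.$$

We first prove two estimates, one for small errors and one for large errors.

*Small errors.* Let $\Delta^x$ be $\Delta^0$ computed from the errors $\varepsilon_j1(|\varepsilon_j|\le x)$, recentred. For $A\ge1$, define $\Delta^{x,A}$ by also restricting (2.1) to $k-u\le AN$ and $u'-k\le AN$. Both variables have mean zero by stationarity. We claim that

$$\operatorname{var}\Delta^x\lesssim v_n+\alpha_n(x),\qquad\operatorname{var}(\Delta^x-\Delta^{x,A})\lesssim v_n/A+\alpha_n(x),\tag{6.15}$$

where $\alpha_n(x)=nM^{-3}E[|\varepsilon|^3;|\varepsilon|\le x]$.

Partition $\mathbf Z$ into blocks of $\lfloor N\rfloor$ points, and define $i,Z_B,s$ as in Lemma 7. If $s\le AN$, Lemma 2 shows that the restricted and unrestricted gaps agree wherever either can change. Thus $\nabla_B(\Delta^x-\Delta^{x,A})=0$. Otherwise this difference is $O(Z_B\sum_{|k-i|\le2s}|d_k|)$.

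The law of $(Z_B,s)$ is the same for all blocks, and $\sum d_k^2\lesssim M^{-3}$. The Efron–Stein and Cauchy–Schwarz inequalities give

$$\operatorname{var}(\Delta^x-\Delta^{x,A})\lesssim M^{-3}N^{-1}E[Z_B^2s^2;s>AN].$$

By Lemma 1, the expectation is at most a constant times

$$EZ_B^2\,E[(R_i^B)^2;R_i^B>AN/2]+nE[Z_B^3;Z_B>cA^2\sqrt N]\lesssim N^3/A+nNE[|\varepsilon|^3;|\varepsilon|\le x].$$

This proves the second bound in (6.15). The first follows in the same way without the restriction $s>AN$, using (6.4).

*Large errors.* Suppose that $n^{1/3}\ll|z|\lesssim\sqrt M$, that $z'=o(|z|)$, and that $i/M$ tends to a continuity point $x$ of $K'$. Changing $\varepsilon_i$ from $z'$ to $z$ increases $\Delta^0$ by $(z-z')\sum_jq(j)(w_{i+j}-w_i)$. Since $E\Theta=1/3$, Lemma 4(b) shows that, under (6.7), this equals

$$\tfrac13(2n/a)^{1/2}|z|^{3/2}M^{-2}(K'(x)+o(1)).\tag{6.16}$$

Finitely many such errors at mutual distances at least $cM$ can be inserted one after another. They preserve (6.7) for each other because $\sqrt M=o(M^2/n)$.

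*Proof of* (a). With probability tending to one, no error with $|j|\le3M$ exceeds $t_n$ in absolute value. Adding a constant to the errors does not change a chord functional. By Lemmas 1 and 2, therefore, $\Delta^0=\Delta^{t_n}$ and $\Delta^{\infty,A}=\Delta^{t_n,A}$ with probability tending to one. The tail condition also gives $\alpha_n(t_n)=o(v_n)$. By (6.15), $(\Delta^0-\Delta^{\infty,A})/\sqrt{v_n}$ tends to zero in probability when first $n\to\infty$ and then $A\to\infty$.

Fix $A$ and group the terms of $(\sqrt MU_1,\Delta^{\infty,A}/\sqrt{v_n})$ by blocks. After centring, this is a sum of $O(H)$ vectors which are $O(A)$-dependent.

Couple the errors with $N(0,\sigma^2)$ variables, independently for different blocks. We can arrange that the maximal difference of the partial sums within a block is $o(\sqrt N)$ in $L_2$. This follows from Donsker's theorem and the uniform integrability supplied by (6.3). Each summand then changes by $o(H^{-1/2})$ in $L_2$. By the finite range of dependence, the sum changes by $o(1)$.

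We may thus assume normal errors. The summands now have fourth moments $O(H^{-2})$. The central limit theorem for finitely dependent arrays [Orey (1958)] applies along any subsequence on which the covariance matrix converges. By Lemma 8 and (6.15) with $x=\infty$, this matrix is within $O(A^{-1/2})+o(1)$ of $\operatorname{diag}(\sigma^2\|K\|^2,c_1)$. Letting $A\to\infty$ proves (a).

*Proof of* (b). Finite variance implies $MP(|\varepsilon|>\sqrt M)\to0$. If the tail condition fails, there are therefore $\delta>0$ and a subsequence on which

$$MP(t_n<|\varepsilon|\le\sqrt M)\ge\delta.$$

Suppose that $\Delta^0/\sqrt{v_n}$ has a normal limit. Choose an interval on which $K'\ge c>0$. For fixed $k$, choose in it $k$ disjoint closed subintervals, each of length at least $c'/k$. In each subinterval pick a point $i/M$ uniformly. Replace $\varepsilon_i$ by an independent copy conditioned on $t_n<|\varepsilon|\le\sqrt M$.

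By (6.16), this raises $\Delta^0/\sqrt{v_n}$ by at least $c''k$ with probability tending to one, where $c''>0$ does not depend on $k$. For large $k$, the new statistic thus eventually exceeds $c''k/2$ with probability at least $1/2$.

The new sample has density $\prod_{l=1}^k\nu_l/E\nu_l$ with respect to the original one. Here $\nu_l$ counts the errors with $t_n<|\varepsilon_i|\le\sqrt M$ in the $l$th subinterval. These counts are independent and binomial, so the density has second moment at most $(1+Ck/\delta)^k$. By the Cauchy–Schwarz inequality, along the subsequence,

$$\liminf P(\Delta^0/\sqrt{v_n}>c''k/2)\ge\tfrac14(1+Ck/\delta)^{-k}.$$

For large $k$ this contradicts the normal tail bound.

*Proof of* (c). Here $t_n\ll z_n\ll\sqrt M$, so $v_n=o(s_n^2)$. Fix $\vartheta>0$. By (6.15) and Karamata's theorem,

$$\limsup_ns_n^{-2}\operatorname{var}\Delta^{\vartheta z_n}\lesssim\vartheta^{3-p}.$$

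Consider the points $(j/M,|\varepsilon_j|/z_n)$ with $|j|\le3M$ and $|\varepsilon_j|>\vartheta z_n$. They converge to a Poisson process on $[-3,3]\times(\vartheta,\infty)$ with intensity $dx\,p\,y^{-p-1}dy$.

Insert these errors into the truncated sample. For each $j$, the other truncated errors are independent of $\varepsilon_j$. A union bound therefore shows that (6.7) holds in probability at all the insertion points. The resulting errors differ from the original ones by a constant on $[-3M,3M]$, and both samples have $R\le M$ with probability tending to one. By Lemma 2 and (6.16),

$$\frac{\Delta^0-\Delta^{\vartheta z_n}}{s_n}=\sum_{|j|\le3M,\ |\varepsilon_j|>\vartheta z_n}K'(j/M)\Big(\frac{|\varepsilon_j|}{z_n}\Big)^{3/2}+o_P(1).$$

Since $K'$ is odd, the limit of this sum has the characteristic function in (c), with the inner integral restricted to $y>\vartheta$. Letting $\vartheta\to0$ completes the proof. □
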